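# Convexifying Additive Chance Constraints via Gaussian Smoothing: A Dimension-Free Log-Concavity Theorem for Bounded Independent Sums

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that a sum of $s$ independent random vectors, each confined to a set of diameter $B$, has a log-concave density once Gaussian noise with covariance $B^2(5\log s+12)I$ is added. The summands may be discrete, skewed and differently distributed. The bound does not depend on the dimension, and the order $\log s$ is necessary. As a result, a joint chance constraint with $m$ convex rows and such a sum as its right-hand side becomes exactly convex, at every risk level $\alpha$, when each row is smoothed with a Gaussian kernel. For $\alpha\le1/3$, we prove the same for a single constraint that is a sum of independent, convex, decision-dependent terms of range at most $B$. In both cases, for $\alpha\le 1/3$, the smoothing moves the quantile by $O(B\log(ms/\alpha))$. Finally, suppose that $\alpha\le1/4$, that the constraints have bounded variation over the feasible set, and that the single constraint is affine. With polynomially many scenarios, every KKT point of the tightened sample problem is then, with high probability, feasible and globally optimal up to a constraint margin of the same order.

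## 1. Introduction

We study the chance-constrained problem (CCP)

$$
\min_{x\in X}\ f(x)\qquad\text{s.t.}\qquad \mathbb P\big(c_j(x,\xi)\le 0,\ j=1,\dots,m\big)\ge 1-\alpha. \tag{1.1}
$$

Here $X\subseteq\mathbb R^n$ is convex, $f$ and the $c_j(\cdot,\xi)$ are convex, $\xi$ is random, and $\alpha\in(0,1)$. The constraint is called *single* if $m=1$ and *joint* otherwise. Despite the convexity of the data, the feasible region is usually not convex.

Peña-Ordieres, Luedtke and Wächter [20] express the constraint through a quantile, smooth the sample quantile with a kernel of width $\epsilon$, and apply a local solver. They keep $\epsilon$ positive on purpose, and illustrate how it removes the kinks that sampling puts into a convex region. They also test the method on skewed and partly discrete data, which the classical convexity theorems do not cover. There, their local solutions are generally better out of sample than those of a time-limited mixed-integer solver.

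This raises a question. Can smoothing *create* convexity that the true problem lacks, at a width that leaves the problem almost unchanged? We show that it can when the uncertainty is a sum of many independent bounded contributions, such as outages, demands or insurance claims.

### 1.1. Literature Review

Two results account for most known convex cases of (1.1). Prékopa's theorem [22] covers jointly convex constraints with a log-concave distribution. A single linear constraint is convex for $\alpha\le1/2$ if its coefficients are Gaussian [13] or symmetric and log-concave [14]. Other results give convexity for small $\alpha$ under conditions on the density [11, 24], or use concavity on a lattice [6]. With a general finite distribution, even right-hand-side uncertainty is NP-hard [15].

Convex approximations such as conditional value-at-risk [18] need no condition on the shape of the distribution. However, their error can be of the order of a standard deviation. For a sum of $s$ fair coins and fixed $\alpha$, conditional value-at-risk exceeds the quantile by order $\sqrt s$. Smoothing methods [5, 12, 20] can be more accurate, but they treat the smoothed problem as nonconvex.

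A distribution supported in a ball of radius $R$ becomes log-concave after Gaussian smoothing of width $R$ [2]; see [4] for extensions. Applied to each of $s$ summands of diameter $B$, this requires a total width of order $B\sqrt s$, which is at least the standard deviation of the sum. High convolution powers of one distribution on the integers are studied in [19]. Central limit theorems such as [7] show that a sum is close to a Gaussian, but closeness does not imply log-concavity.

Our main theorem is a probabilistic counterpart of the Shapley–Folkman theorem, according to which a sum of many small sets is nearly convex [8]. Its closest relatives come from two other areas. For lattices, Gaussian noise wider than the generators by the square root of a logarithm makes the periodic density almost constant [17]. In discrepancy theory, Guo, Spielman and Zhang [10] give an Ising model whose signed sum is subgaussian under every external field. For two-point summands, our theorem is also a covariance bound for an Ising model (Remark 3.5). Log-concavity requires the constant in that bound to be exactly one, and for our model this is false when $\epsilon/B$ stays bounded.

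### 1.2. Our Approach

We regard smoothing as the addition of Gaussian noise and study the resulting distribution. There are $s$ independent sources, each with an effect of size at most $B$. The results are as follows.

1. The smoothed sum is exactly log-concave when $\epsilon^2\ge B^2(5\log s+12)$, in every dimension (Theorem 3.1).
2. At that width, joint constraints with the sum on the right-hand side are convex for every $\alpha$ (Theorem 5.1). If the data already contain this much Gaussian noise, the original problem is convex (Corollary 5.2).
3. A single constraint that is a sum of independent convex terms is convex after smoothing at a width of the same order, for all $\alpha\le1/3$ (Theorem 4.1).
4. The order $B\sqrt{\log s}$ cannot be lowered in any of these three theorems (Proposition 5.4).
5. Under Assumption 6.1, polynomially many scenarios make every KKT point of the sample problem nearly globally optimal for the unsmoothed problem (Corollary 6.3).

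Our smoothing differs from the one used in [20] in two ways. The kernel is Gaussian, and each row is smoothed before the maximum is taken. Proposition 5.5 shows that the second change is needed.

The proof of Theorem 3.1 starts from two independent copies of the sum. This device is classical in statistical mechanics [9] and is applied to lattice Gaussians in [23]. It reduces the theorem to the sign of an oscillatory integral, which we determine by a covering argument that does not involve the dimension.

Section 2 defines the approximation and bounds its error. Section 3 proves the log-concavity theorem. Sections 4 and 5 treat single and joint constraints, Section 6 treats finite samples, and Section 7 concludes.

## 2. Reformulation and approximation of the CCP

Let $Q^p(Y)=\inf\{t:\mathbb P(Y\le t)\ge p\}$, and put

$$
C(x,\xi)=\max_j c_j(x,\xi),\qquad q(x)=Q^{1-\alpha}(C(x,\xi)).
$$

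The constraint in (1.1) is equivalent to $q(x)\le0$. We consider two models, with $s\ge1$ and $B>0$.

**Assumption 2.1 (single constraint).** We have $m=1$ and $C(x,\xi)=\sum_{i=1}^s h_i(x,\omega_i)$, where $\xi=(\omega_1,\dots,\omega_s)$ has independent components. Each $h_i$ is convex in $x$. For each $x\in X$, the variable $h_i(x,\omega_i)$ lies in an interval of length $B$.

**Assumption 2.2 (joint constraint).** We have $c_j(x,\xi)=g_j(x)+\xi_j$ with $g_j$ convex, and $\xi=\zeta_1+\dots+\zeta_s$. The vectors $\zeta_i\in\mathbb R^m$ are independent, and each lies in a set of Euclidean diameter at most $B$.

The coordinates of each $\zeta_i$ may depend on one another in any way.

We write $\varphi$ for the standard Gaussian density in any dimension, $\Phi$ for the scalar Gaussian distribution function, and $\varphi_\epsilon$ for the density of $N(0,\epsilon^2I)$. The vector $Z$ is standard Gaussian and independent of everything else. Norms without a subscript are Euclidean, and logarithms are natural.

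We use Prékopa's theorem [22] in the following form: if $H(y,z)$ is log-concave, then so is $y\mapsto\int H(y,z)\,dz$.

### 2.1. Smoothing the quantile

For $\epsilon>0$, define

$$
F_\epsilon(t;x)=\mathbb P\Big(\max_j\{c_j(x,\xi)+\epsilon Z_j\}\le t\Big)=\mathbb E\prod_{j=1}^m\Phi\Big(\frac{t-c_j(x,\xi)}{\epsilon}\Big). \tag{2.1}
$$

Let $q_\epsilon(x)$ be the unique root $t$ of $F_\epsilon(t;x)=1-\alpha$. Replacing the expectation by an average over $N$ independent scenarios defines $F^N_\epsilon$ and $q^N_\epsilon$. For $m=1$, this is the construction of [20] with a Gaussian kernel. For any $m$, the function $q^N_\epsilon$ is smooth whenever the $c_j$ are.

The next lemma bounds the smoothing error, even for discrete data. Set

$$
\gamma=\frac{\alpha(1-\alpha)}{4s},\qquad \Delta=B+\epsilon\sqrt{2\log(2m/\gamma)}. \tag{2.2}
$$

**Lemma 2.3.** *Under Assumption 2.1 or 2.2, every $x\in X$ satisfies*

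$$
F_\epsilon(q(x)-\Delta;x)\le1-\alpha-\gamma,\qquad F_\epsilon(q(x)+\Delta;x)\ge1-\alpha+\gamma.
$$

*In particular, $|q_\epsilon(x)-q(x)|\le\Delta$.*

*Proof.* Let $Y=C(x,\xi)$, $p=1-\alpha$ and $\beta=2\gamma$. Put $a=Q^{p-\beta}(Y)$ and $a'=Q^{p+\beta}(Y)$. Then

$$
\mathbb P(Y\le a)\ge p-\beta,\qquad \mathbb P(Y\ge a')\ge1-p-\beta,\qquad \mathbb P(a<Y<a')\le2\beta.
$$

Suppose that $a'-a>B$. Take two independent copies of the $s$ sources, and pass from the first to the second by replacing one source at a time. Each replacement changes $Y$ by at most $B$, and each intermediate configuration has the original distribution. A path from $\{Y\le a\}$ to $\{Y\ge a'\}$ must visit $\{a<Y<a'\}$. Hence

$$
(p-\beta)(1-p-\beta)\le2(s-1)\beta.
$$

The left side exceeds $p(1-p)-\beta=(2s-1)\beta$, a contradiction.

Thus $a'-a\le B$. Since $a\le q(x)\le a'$, we get $\mathbb P(Y\le q(x)+B)\ge p+\beta$ and $\mathbb P(Y<q(x)-B)\le p-\beta$. The noise in (2.1) changes $Y$ by at most $\epsilon\|Z\|_\infty$. This is less than $\Delta-B$ with probability at least $1-\gamma$, and both inequalities follow. ∎

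If $\epsilon=O(B\sqrt{\log(s+1)})$ and $\alpha\le1/3$, then $\Delta=O(B\log(ms/\alpha))$.

No convex approximation can in general have an error smaller than order $B$. To see this, let $g(x)=-x\in\mathbb R^2$, and let $\xi$ have independent Bernoulli($\alpha$) coordinates. Then $q(0,1)=q(1,0)=0$ and $q(\frac12,\frac12)=\frac12$. Every convex function therefore differs from $q$ by at least $1/4$ somewhere.

## 3. Log-concavity of the approximation

This section proves the main result.

**Theorem 3.1.** *Let $\zeta_1,\dots,\zeta_s$ be independent random vectors in $\mathbb R^m$, each lying in a set of diameter at most $B$. If*

$$
\epsilon^2\ge B^2(5\log s+12), \tag{3.1}
$$

*then $\zeta_1+\dots+\zeta_s+\epsilon Z$ has a log-concave density.*

### 3.1. An oscillatory integral

Fix $\lambda\ge3\log s+7$, and let $\rho^2=\pi^2/(32\lambda)$. Let $d_1,\dots,d_s\in\mathbb R^m$ have norms at most $\rho$. For $b\in\mathbb R^s$, define

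$$
w_b(v)=\varphi(v)\prod_{i=1}^s\cos(d_i^Tv+b_i),\qquad T=\{v:|d_i^Tv|\le\pi/4\text{ for all }i\},\qquad I_T=\int_Tw_0.
$$

Let $\cos_+$ equal $\cos$ on $[-\pi/2,\pi/2]$ and zero elsewhere. This function is even and log-concave.

Our goal is to show that $w_0$ has nonnegative second moments, although it changes sign. The first lemma says that shifting the cosines cannot increase the mass on $T$. Its last step is a form of Anderson's inequality [1].

**Lemma 3.2.** *For all $b\in\mathbb R^s$ and $\theta\in\mathbb R^m$,*

$$
\int_Te^{\theta^Tv}\,|w_b(v)|\,dv\le e^{\|\theta\|^2/2}I_T.
$$

*Proof.* By periodicity of $|\cos|$, assume $|b_i|\le\pi/2$. We first find $b_i'$ such that

$$
|\cos(z+b_i)|\le\cos_+(z+b_i')\qquad\text{for }|z|\le\pi/4.
$$

If $|b_i|\le\pi/4$, take $b_i'=b_i$. If $b_i>\pi/4$, take $b_i'=\pi/2-b_i$. Then $|z+b_i'|\le\pi/2$, and

$$
\cos^2(z+b_i')-\cos^2(z+b_i)=\cos(2z)\sin(b_i-b_i')\ge0.
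$$

The case $b_i<-\pi/4$ is symmetric.

The integral is therefore at most $e^{\|\theta\|^2/2}J(\theta,b')$, where

$$
J(\theta,b')=\int_T\varphi(v-\theta)\prod_i\cos_+(d_i^Tv+b_i')\,dv.
$$

The function $J$ is log-concave by Prékopa's theorem. It is even because $T=-T$. Hence $J(\theta,b')\le J(0,0)=I_T$. ∎

Next we cover $\mathbb R^m$ by translates of $T$ with rapidly decreasing weights. The centers are sparse integer combinations of the $d_i$, as in covering bounds for linear function classes [25]. Put $\tau=\pi/(4\rho^2)$, and for $k\in\mathbb Z^s$ let $a_k=\tau\sum_ik_id_i$. Note that

$$
\tau^2\rho^2=\tau\pi/4=2\lambda,\qquad \|a_k\|^2\le2\lambda\|k\|_1^2.
$$

**Lemma 3.3.** *For every $v\in\mathbb R^m$,*

$$
\varphi(v)\le\sum_{k\in\mathbb Z^s}e^{-\lambda\|k\|_1}\,\varphi(v-a_k)\,\mathbf 1_T(v-a_k).
$$

*Proof.* Choose $k\in\mathbb Z^s$ to minimize $\frac12\|v-a_k\|^2+\lambda\|k\|_1$. A minimizer exists because the second term is coercive. Comparison with $k=0$ gives $\varphi(v)\le e^{-\lambda\|k\|_1}\varphi(v-a_k)$. Comparison with $k\pm e_i$ gives

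$$
\tau|d_i^T(v-a_k)|\le\lambda+\tau^2\rho^2/2=\tau\pi/4.
$$

Thus $v-a_k\in T$, and this one term already bounds $\varphi(v)$. ∎

**Lemma 3.4.** *For every unit vector $u$, we have $\int(u^Tv)^2w_0(v)\,dv\ge0$.*

*Proof.* We first bound the contribution from outside $T$. At most $(2s)^\ell$ vectors $k$ have $\|k\|_1=\ell$. Put $r=2se^{-\lambda}$, so that $r<1/500$.

Apply Lemma 3.3, and substitute $v+a_k$ for $v$ in the $k$th term. The substitution only changes the phases of the cosines, so Lemma 3.2 applies to each term. With $\theta=0$, we obtain

$$
\int_{\mathbb R^m}|w_b|\le I_T\sum_{\ell\ge0}r^\ell\le1.1\,I_T\qquad\text{for every }b. \tag{3.2}
$$

Outside $T$, the term $k=0$ vanishes. Moreover,

$$
(u^T(v+a_k))^2\le2\big(e^{u^Tv}+e^{-u^Tv}\big)+4\lambda\|k\|_1^2.
$$

Use Lemma 3.2 with $\theta\in\{0,u,-u\}$, and note that $4\sqrt e<7\le\lambda$. This gives

$$
\int_{T^c}(u^Tv)^2|w_0|\le I_T\sum_{\ell\ge1}r^\ell(4\sqrt e+4\lambda\ell^2)\le10\lambda rI_T=20\lambda se^{-\lambda}I_T. \tag{3.3}
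$$

We now bound the central contribution from below. Let

$$
w_+(v)=\varphi(v)\prod_i\cos_+(d_i^Tv),\qquad I_+=\int w_+\ge I_T.
$$

Under the probability density $w_+/I_+$, let $u^Tv$ have density $h$ and second moment $V$. The function $w_+$ is Lipschitz and vanishes at infinity. Integrating along lines parallel to $u$ gives $2I_+\sup h\le\int|\partial_uw_+|$. Almost everywhere,

$$
|\partial_uw_+|\le|u^Tv|\,w_++\rho\sum_{i=1}^s|w_{(\pi/2)e_i}|,
$$

because differentiating a cosine shifts its phase by $\pi/2$. By (3.2), it follows that $2\sup h\le\sqrt V+1.1s\rho$.

Any density $h$ on the line has second moment at least $1/(12(\sup h)^2)$. Consequently

$$
V+1.1s\rho\sqrt V\ge1/\sqrt3.
$$

If $V<1/4$, this yields $\sqrt V\ge0.29/(s\rho)$, and hence $V\ge\lambda/(4s^2)$. In all cases,

$$
\int(u^Tv)^2w_+\ge\tfrac14\min\{1,\lambda/s^2\}\,I_T. \tag{3.4}
$$

Finally, $w_0\ge w_+-|w_0|\mathbf 1_{T^c}$ pointwise. It therefore suffices that the bound in (3.4) exceed the one in (3.3). This holds because $\lambda\ge3\log s+7$ implies

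$$
80s^3e^{-\lambda}\le80e^{-7}<1,\qquad 80s\lambda e^{-\lambda}\le560e^{-7}<1.\qquad∎
$$

### 3.2. Proof of Theorem 3.1

Let $\xi=\sum_i\zeta_i$, and let $p(y)=\mathbb E\,\varphi_\epsilon(y-\xi)$. This density is smooth and positive. Let $\xi'=\sum_i\zeta_i'$ be an independent copy of $\xi$. For a unit vector $u$ and $t\in\mathbb R$, the parallelogram identity gives

$$
p(y+tu)\,p(y-tu)=\mathbb E\Big[M\exp\Big(-\frac{\|2tu-(\xi-\xi')\|^2}{4\epsilon^2}\Big)\Big],
$$

where

$$
M=(2\pi\epsilon^2)^{-m}\exp\Big(-\frac{\|2y-\xi-\xi'\|^2}{4\epsilon^2}\Big)>0.
$$

Put $d_i=(\zeta_i-\zeta_i')/(\sqrt2\,\epsilon)$. Exchanging $\zeta_i$ and $\zeta_i'$ preserves the joint distribution, leaves $M$ unchanged, and reverses the sign of $d_i$. Average over all $2^s$ such exchanges, and use $e^{-\|a\|^2/2}=\int e^{\mathrm ia^Tv}\varphi(v)\,dv$. The result is

$$
p(y+tu)\,p(y-tu)=\mathbb E\Big[M\int\cos\Big(\frac{\sqrt2\,t\,u^Tv}{\epsilon}\Big)\varphi(v)\prod_i\cos(d_i^Tv)\,dv\Big].
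$$

Since $M$ is bounded, we may differentiate twice at $t=0$:

$$
p(y)^2\,u^T\nabla^2\log p(y)\,u=-\frac1{\epsilon^2}\,\mathbb E\Big[M\int(u^Tv)^2\varphi(v)\prod_i\cos(d_i^Tv)\,dv\Big].
$$

Take $\lambda=\pi^2\epsilon^2/(16B^2)$. Condition (3.1) gives $\lambda\ge3\log s+7$, and $\|d_i\|^2\le B^2/(2\epsilon^2)=\rho^2$. By Lemma 3.4, the inner integral is nonnegative for every realization. Hence $\nabla^2\log p\preceq0$. ∎

**Remark 3.5.** We have $\nabla^2\log p(y)=\epsilon^{-4}\operatorname{Cov}(\xi\mid\xi+\epsilon Z=y)-\epsilon^{-2}I$. The theorem thus says that this conditional covariance is at most $\epsilon^2I$ for every $y$. When each $\zeta_i$ takes two values, the conditional distribution of the summands is an Ising model.

## 4. Single Chance-Constrained Problems

Under Assumption 2.1, the decision changes the distribution of every summand. An example is a portfolio loss $\sum_ix_iL_i$ with independent bounded claims $L_i$ and $x\in[0,1]^n$. Such a function is not jointly convex in $(x,L)$, so Prékopa's theorem does not apply. Smoothing at the same scale nevertheless gives convexity.

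**Theorem 4.1.** *There is an absolute constant $K$ with the following property. Suppose that Assumption 2.1 holds, that $\alpha<1/2$, and that*

$$
\epsilon\ge KB\max\Big\{\sqrt{\log(s+1)},\ \frac1{1-2\alpha}\Big\}.
$$

*Then $q_\epsilon$ is convex on $X$.*

In particular, one width serves all $\alpha\le1/3$, however small. The proof uses exponential tilting and Fourier inversion, as in classical local limit theorems [21]. In this section, constants in $O(\cdot)$ are absolute.

**Lemma 4.2.** *Let $(Y_i,W_i)$, $i=1,\dots,s$, be independent pairs of bounded real variables, with each $Y_i$ in an interval of length one. Put $Y=\sum_iY_i+\epsilon Z$ and $W=\sum_iW_i$. Let $p$ be the density of $Y$, and define*

$$
\Psi(y)=p(y)\operatorname{Var}(W\mid Y=y),\qquad\Lambda(\theta)=\log\mathbb Ee^{\theta Y}.
$$

*There is an absolute constant $K_1$ such that $\Psi'(\Lambda'(\theta))\le0$ whenever $\epsilon^2\ge K_1\log(s+1)$ and $\theta\Lambda''(\theta)\ge K_1$.*

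*Proof.* Work under the tilted measure with density $e^{\theta Y-\Lambda(\theta)}$. The summands remain independent, $Z$ remains Gaussian with variance one, and conditional distributions given $Y$ are unchanged. Now $Y$ has mean $t=\Lambda'(\theta)$ and variance $\sigma^2=\Lambda''(\theta)\in[\epsilon^2,\epsilon^2+s]$.

Let $U=(Y-t)/\sigma$. Let $V$ be the residual of the affine regression of $W$ on $Y$, scaled to have variance one. If the residual is zero, then $\Psi\equiv0$ and there is nothing to prove.

Write $(U,V)=\sum_{i=0}^s(U_i,V_i)$ as a sum of independent centered pairs, with index $0$ for the Gaussian term. Put $v_i=\mathbb EU_i^2$, $w_i=\mathbb EV_i^2$ and $\kappa_i=\mathbb EU_iV_i$. Then

$$
\sum_iv_i=\sum_iw_i=1,\qquad\sum_i\kappa_i=0,\qquad v_0=\epsilon^2/\sigma^2.
$$

For $i\ge1$, the variable $U_i$ lies in an interval of length $1/\sigma$.

Let $p_0$ be the density of $U$, and let $p_k(u)=p_0(u)\,\mathbb E[V^k\mid U=u]$. The Fourier transform of $p_k$ is $\hat p_k(r)=\mathbb E[V^ke^{\mathrm irU}]$. With $(a_0,a_1,a_2)=(1,0,1)$, we claim that

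$$
\int(1+|r|)\,\big|\hat p_k(r)-a_ke^{-r^2/2}\big|\,dr=O(1/\sigma),\qquad k=0,1,2. \tag{4.1}
$$

First let $|r|\le\sigma$, and put $\psi_i=\mathbb Ee^{\mathrm irU_i}$. For $i\ge1$, we have $\operatorname{Re}\psi_i\ge\cos1>1/2$. The inequality $\cos z\le1-z^2/3$ on $[-1,1]$, applied to the difference of two copies of $rU_i$, gives $|\psi_i|\le e^{-r^2v_i/3}$. Define

$$
A_i=\frac{\mathbb E[V_ie^{\mathrm irU_i}]}{\psi_i},\qquad R_i=\frac{\mathbb E[V_i^2e^{\mathrm irU_i}]}{\psi_i}-A_i^2.
$$

By independence,

$$
\hat p_0=\prod_i\psi_i,\qquad \hat p_1=\hat p_0\sum_iA_i,\qquad \hat p_2=\hat p_0\Big[\Big(\sum_iA_i\Big)^2+\sum_iR_i\Big].
$$

Taylor's formula and $|U_i|\le1/\sigma$ give, for $i\ge1$,

$$
\log\psi_i=-\frac{r^2v_i}2+O\Big(\frac{|r|^3v_i}\sigma\Big),\quad A_i=\mathrm ir\kappa_i+O\Big(\frac{r^2\sqrt{v_iw_i}}\sigma\Big),\quad R_i=w_i+O\Big(\frac{|r|w_i}\sigma\Big).
$$

For $i=0$, these formulas hold without error terms. Summing, and using $\sum_i\sqrt{v_iw_i}\le1$, we get

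$$
\big|\hat p_k(r)-a_ke^{-r^2/2}\big|=O\big(\sigma^{-1}(1+r^4)e^{-r^2/3}\big).
$$

So the range $|r|\le\sigma$ contributes $O(1/\sigma)$ to (4.1).

For $|r|>\sigma$, integrating out the Gaussian term alone gives $|\hat p_k(r)|=O((1+v_0r^2)e^{-v_0r^2/2})$. This range therefore contributes $O(\sigma^2e^{-\epsilon^2/2})$. That is $O(1/\sigma)$ when $\epsilon^2\ge3\log(s+1)$, and (4.1) follows.

By Fourier inversion, $p_k(0)=a_k\varphi(0)+O(1/\sigma)$ and $p_k'(0)=O(1/\sigma)$. Up to a positive constant factor,

$$
\Psi(y)=e^{-\theta y}\Big(p_2-\frac{p_1^2}{p_0}\Big)\Big(\frac{y-t}\sigma\Big).
$$

If $K_1$ is large, then so is $\sigma$. We conclude that $\Psi(t)>0$ and $\Psi'(t)/\Psi(t)=-\theta+O(\sigma^{-2})$. This is nonpositive when $\theta\sigma^2\ge K_1$. ∎

*Proof of Theorem 4.1.* Scale so that $B=1$, and fix $x^0,x^1\in X$. For $\mu\in[0,1]$, put

$$
Y_i=(1-\mu)h_i(x^0,\omega_i)+\mu h_i(x^1,\omega_i),\qquad W_i=h_i(x^1,\omega_i)-h_i(x^0,\omega_i).
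$$

Use the notation of Lemma 4.2, and let $S=\sum_iY_i$ and $t(\mu)=Q^{1-\alpha}(Y)$. Convexity of the $h_i$ gives $q_\epsilon((1-\mu)x^0+\mu x^1)\le t(\mu)$, with equality at both endpoints. It suffices to show that $t''\ge0$.

Differentiating $\mathbb E\,\Phi((t-S)/\epsilon)=1-\alpha$ once gives $t'=\mathbb E[W\mid Y=t]$. Differentiating again gives

$$
p(t)\,t''=-\mathbb E\big[(W-t')^2\varphi_\epsilon'(t-S)\big]=-\Psi'(t). \tag{4.2}
$$

In the last equality, the term coming from the derivative of the conditional mean vanishes.

Since $\Lambda''\ge\epsilon^2$, there is a $\theta$ with $\Lambda'(\theta)=t$. It remains to check that $\theta\Lambda''(\theta)\ge K_1$.

Let $\sigma_0^2=\operatorname{Var}Y$. The third absolute central moments of the $Y_i$ sum to at most $\sigma_0^2$, and $\epsilon Z$ can be split into arbitrarily small independent parts. The Berry–Esseen theorem [21] therefore gives

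$$
1-\alpha\le\Phi\Big(\frac{t-\mathbb EY}{\sigma_0}\Big)+\frac{O(1)}{\sigma_0}\le\frac12+\frac{(t-\mathbb EY)_++O(1)}{2\sigma_0}.
$$

Thus $(t-\mathbb EY)_+\ge(1-2\alpha)\epsilon-O(1)\ge eK_1$ for large $K$. In particular, $\theta>0$.

If $\theta\ge1$, then $\theta\Lambda''(\theta)\ge\epsilon^2\ge K_1$. If $\theta<1$, we use $|\Lambda'''|\le\Lambda''$, which holds because each $Y_i$ has range at most one. It gives

$$
eK_1\le t-\mathbb EY=\int_0^\theta\Lambda''\le e\,\theta\Lambda''(\theta).
$$

Lemma 4.2 and (4.2) complete the proof. ∎

## 5. Joint Chance-Constrained Problems

Theorem 3.1 extends the reach of Prékopa's theorem to arbitrary independent bounded sources, with no restriction on the number of rows.

**Theorem 5.1.** *Suppose that Assumption 2.2 and (3.1) hold. Then $F_\epsilon(t;x)$ is log-concave in $(t,x)$. For every $\alpha\in(0,1)$, the function $q_\epsilon$ is convex and satisfies $|q_\epsilon-q|\le\Delta$.*

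*Proof.* Let $p$ be the density of $\xi+\epsilon Z$. Then $F_\epsilon(t;x)=\int\mathbf 1\{C(x,y)\le t\}\,p(y)\,dy$. The integrand is log-concave in $(t,x,y)$ by Theorem 3.1 and the joint convexity of $C$. Hence $F_\epsilon$ is log-concave. Its superlevel set $\{F_\epsilon\ge1-\alpha\}$ is the epigraph of $q_\epsilon$. The error bound is Lemma 2.3. ∎

No approximation is needed when the data already include some Gaussian noise.

**Corollary 5.2.** *Let $\xi=\zeta_1+\dots+\zeta_s+G+\eta$ have independent terms, where $G\sim N(0,\Sigma)$ with $\Sigma\succ0$, and $\eta$ is log-concave or zero. Suppose that any two values $z,z'$ of the same $\zeta_i$ satisfy*

$$
(z-z')^T\Sigma^{-1}(z-z')\le\frac1{5\log s+12}.
$$

*Then (1.1) has a convex feasible region for all jointly convex $c_j$ and all $\alpha\in(0,1)$.*

*Proof.* Apply Theorem 3.1 to the vectors $\Sigma^{-1/2}\zeta_i$ with $\epsilon=1$. Linear maps and convolution preserve log-concavity, so $\xi$ is log-concave. Conclude as in Theorem 5.1. ∎

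In this corollary, the Gaussian term may carry only a fraction of order $(\log s)/s$ of the variance.

**Remark 5.3.** Suppose that $c_j(x,\xi)=g_j(x)+r_j^T\xi$ with $\|r_j\|\le1$, where $\xi$ may have any dimension, and smooth by replacing $\xi$ with $\xi+\epsilon Z$. The proofs of Lemma 2.3 and Theorem 5.1 apply unchanged. One may therefore factor the constraint matrix to reduce $B$, as is done in discrepancy theory [16].

For example, consider bounds on all cumulative sums of $s=2^h$ independent inflows in $[0,1]$. Let $\xi$ list the sums over dyadic intervals, multiplied by $\sqrt{h+1}$. Each inflow belongs to $h+1$ such intervals, so $B=h+1$. Each cumulative sum uses at most $h+1$ intervals, so $\|r_j\|\le1$. For fixed $\alpha$, the quantile function is thus within $O(\log^2s)$ of a convex function.

### 5.1. Limits on the choice of smoothing

We show that the width cannot have a smaller order, and that the rows must be smoothed separately. Let $S$ be a sum of $s$ fair Bernoulli variables, and put $\sigma=\sqrt s/2$. Consider

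$$
c_1=S-x_1,\qquad c_2=-x_2,\qquad x\in\mathbb R^2. \tag{5.1}
$$

This instance satisfies Assumption 2.2 with $B=1$.

**Proposition 5.4.** *Fix $0<a<1/(4\pi^2)$, and let $0<\epsilon^2\le a\log s$.*

*(i) For fixed $\alpha\in(0,1)$ and all large $s$, the set $\{q_\epsilon\le0\}$ for (5.1) is not convex. In particular, $S+\epsilon Z$ is not log-concave.*

*(ii) Let $C(x,\xi)=S+x\omega_0$ on $X=[-1,1]$, where $\omega_0$ is independent and uniform on $\{\pm1/2\}$. For all large $s$, the function $q_\epsilon$ is nonconvex for some $\alpha\in[10^{-5},1/3]$.*

*Proof.* Let $Y=S+\epsilon Z$ have distribution function $G$ and density $p$. The variable $(Y-s/2)/\sigma$ converges to a standard Gaussian, uniformly over the permitted $\epsilon$.

(i) Constants may depend on $\alpha$. Fix $z$ with $\Phi(z)>1-\alpha$, and let

$$
J=s/2+\sigma[z,z+3],\qquad J'=s/2+\sigma[z+1,z+3].
$$

For large $s$, the set $G(J)$ lies in a fixed compact subinterval of $(1-\alpha,1)$. The boundary of $\{q_\epsilon\le0\}$ is the graph $x_2=\epsilon h(G(x_1))$, where $h(v)=\Phi^{-1}((1-\alpha)/v)$ and $h'<0$.

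Suppose that the set is convex. Then $|h'(G)|\,p$ is nonincreasing on $J$. Its integral over $J$ is $O(1)$, so it is $O(1/\sigma)$ on $J'$. Since $G$ is monotone and $1/|h'|$ is smooth, both the supremum and the total variation of $p$ on $J'$ are $O(1/\sigma)$.

Let $\chi$ be the symmetric tent function of height one supported on $J'$. Integration by parts gives $|\mathbb E[\chi(Y)e^{2\pi\mathrm iY}]|=O(1/\sigma)$. On the other hand, $e^{2\pi\mathrm iS}=1$ and $|\chi(Y)-\chi(S)|\le\epsilon|Z|/\sigma$. Therefore

$$
\big|\mathbb E[\chi(Y)e^{2\pi\mathrm iY}]\big|\ge e^{-2\pi^2\epsilon^2}\,\mathbb E\chi(S)-\epsilon/\sigma.
$$

As $\mathbb E\chi(S)$ has a positive limit, we get $s^{-2\pi^2a}=O(\sqrt{(\log s)/s})$. This is impossible for large $s$.

If $Y$ were log-concave, then $G(x_1)\Phi(x_2/\epsilon)$ would be log-concave and the set would be convex.

(ii) The identity (4.2) gives $q_\epsilon''(0)=-p'(t)/(4p(t))$ at $t=Q^{1-\alpha}(Y)$. Convexity for all $\alpha\in[10^{-5},1/3]$ would make $p$ nonincreasing on $J$, taken with $z=1$. The same argument gives a contradiction. ∎

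In [20], the kernel is applied after the maximum over the rows. With a Gaussian kernel, this corresponds to adding one scalar noise variable to $C$. That smoothing can fail at much larger widths.

**Proposition 5.5.** *Fix $\alpha\in(0,1)$, and suppose that $\epsilon\to\infty$ and $\epsilon/\sqrt s\to0$ as $s\to\infty$. For (5.1) and all large $s$, the set $\{x:Q^{1-\alpha}(C(x,\xi)+\epsilon Z)\le0\}$ is not convex.*

*Proof.* Put $t(y)=Q^{1-\alpha}(\max\{S,y\}+\epsilon Z)$. The set equals $\{x:t(x_1-x_2)\le x_1\}$, so it suffices to show that $t$ is not convex.

Fix $z$ with $\Phi(z)>1-\alpha$. Let $k=\lfloor s/2+\sigma z\rfloor$, $P_k=\mathbb P(S\le k)$, and

$$
H(t)=\sum_{l>k}\mathbb P(S=l)\,\Phi\Big(\frac{t-l}\epsilon\Big).
$$

For $y\in(k,k+1)$, the quantile solves $P_k\Phi((t-y)/\epsilon)+H(t)=1-\alpha$. The inverse function is

$$
y(t)=t-\epsilon\,\Phi^{-1}\Big(\frac{1-\alpha-H(t)}{P_k}\Big).
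$$

For each fixed $b$, we have $H(k+b\epsilon)=O(\epsilon/\sigma)\to0$. Hence $(t-k)/\epsilon\to b_0=\Phi^{-1}((1-\alpha)/\Phi(z))$ at $y=k+\frac12$.

The numbers $\sigma\mathbb P(S=l)$ are uniformly bounded, and they tend to $\varphi(z)$ when $l=k+O(\epsilon)$. Convergence of Riemann sums gives

$$
\sigma H'(t)\to\varphi(z)\Phi(b_0),\qquad\sigma\epsilon H''(t)\to\varphi(z)\varphi(b_0).
$$

Thus $H''/(H')^2\to+\infty$. Differentiating the formula for $y(t)$ shows that $y'>0$ and $y''>0$ for large $s$. Hence $t''(k+\frac12)<0$. ∎

## 6. Finite sample feasibility and global optimality

The sample function $q^N_\epsilon$ need not be convex. We show that each of its linearizations is nevertheless an approximate global lower bound for the true quantile. Only scenarios of the constraint functions are used; the individual sources need not be observed.

**Assumption 6.1.** We have $\alpha\le1/4$. Either Assumption 2.2 holds with differentiable $g_j$, or Assumption 2.1 holds with $C$ affine in $x$. There is a finite $D$ such that $|\nabla_xc_j(\hat x,\xi)^T(x-\hat x)|\le D$ for all $x,\hat x\in X$, all $j$ and all $\xi$.

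Set $\nu=m$ in the first case and $\nu=n$ in the second.

We use the following standard bound [3, Section 3]. Over a class of events of VC dimension $d$, empirical and true probabilities differ by at most $O(\sqrt{(d+\log(1/\delta))/N})$, with probability at least $1-\delta$.

**Theorem 6.2.** *There is an absolute constant $K$ with the following property. Suppose that Assumption 6.1 holds, that $\delta\in(0,1)$, and that*

$$
\epsilon\ge KB\sqrt{\log(s+1)},\qquad N\ge K\big(\nu+\log(1/\delta)\big)\frac{ms^2(D+\Delta)^2}{\alpha^2\epsilon^2}.
$$

*Then, with probability at least $1-\delta$, all $x,\hat x\in X$ satisfy*

$$
|q^N_\epsilon(\hat x)-q(\hat x)|\le\Delta,\qquad q^N_\epsilon(\hat x)+\nabla q^N_\epsilon(\hat x)^T(x-\hat x)\le q(x)+2\Delta. \tag{6.1}
$$

*Proof.* Let $\kappa$ be the largest difference between empirical and true probabilities over the following class.

- In the joint case, take the events $\{\xi\le b\}$ for $b\in\mathbb R^m$.
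- In the single case, take the events on which $C(\hat x,\xi)$ and $C(x,\xi)-C(\hat x,\xi)$ lie in two given intervals, for any $x,\hat x$. These are intersections of at most four half-spaces in the space of the $n+1$ coefficients of $C$.

Both classes have VC dimension $O(\nu)$. Put $D'=2D+3\Delta$. With probability at least $1-\delta$,

$$
\kappa\le\frac{\gamma\epsilon}{8\sqrt m\,D'}\le\frac\gamma{24}. \tag{6.2}
$$

We work on this event. Conditioning on $Z$ shows that $|F^N_\epsilon-F_\epsilon|\le\kappa$.

Fix $\hat x$, and put $\hat t=q^N_\epsilon(\hat x)$ and $\hat p=F_\epsilon(\hat t;\hat x)$. Then $|\hat p-(1-\alpha)|\le\kappa$, so $\hat p\ge2/3$. Let $\tilde q(x)$ solve $F_\epsilon(\tilde q(x);x)=\hat p$. This function is convex by Theorem 4.1 or 5.1, and $|\tilde q-q|\le\Delta$ by Lemma 2.3. Since $\tilde q(\hat x)=\hat t$, the first inequality in (6.1) follows.

Next we bound the density at $\hat t$. The function $F_\epsilon(\cdot\,;\hat x)$ is log-concave by Theorem 3.1 or 5.1. With $t_+=q(\hat x)+\Delta$, Lemma 2.3 gives

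$$
(t_+-\hat t)\,\partial_tF_\epsilon(\hat t;\hat x)\ge\hat p\log\frac{F_\epsilon(t_+;\hat x)}{\hat p}\ge\hat p\,(\gamma-\kappa)\ge\frac\gamma4.
$$

As $t_+-\hat t\le2\Delta$, we get $\Delta\,\partial_tF_\epsilon(\hat t;\hat x)\ge\gamma/8$.

Now fix $x$ and put $t=q(x)+2\Delta$. Let $L$ and $L^N$ be the derivatives of $F_\epsilon$ and $F^N_\epsilon$ at $(\hat t,\hat x)$ in the direction $(t-\hat t,\,x-\hat x)$. Implicit differentiation and the convexity of $\tilde q$ give

$$
L\ge\partial_tF_\epsilon(\hat t;\hat x)\,\big(t-\tilde q(x)\big)\ge\gamma/8. \tag{6.3}
$$

To compare $L^N$ with $L$, put $u_j=t-\hat t-\nabla_xc_j(\hat x,\xi)^T(x-\hat x)$. Convexity and Assumption 6.1 give $|q(x)-q(\hat x)|\le D$. Hence $|u_j|\le D'$.

In the joint case, $F^N_\epsilon-F_\epsilon$ is a function of $t\mathbf 1-g(x)$. It is the convolution of $\varphi_\epsilon$ with a function bounded by $\kappa$, so $|L^N-L|\le\kappa\|u\|/\epsilon$.

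In the single case, $L$ and $L^N$ are the true and empirical means of $\varphi_\epsilon(\hat t-C(\hat x,\xi))\,u_1$. Write the first factor, and the positive and negative parts of $u_1$, as integrals of indicators of their superlevel sets. The resulting events belong to our class, so $|L^N-L|\le2D'\varphi_\epsilon(0)\kappa$.

In both cases, $|L^N-L|\le\kappa\sqrt m\,D'/\epsilon\le\gamma/8$ by (6.2). Thus $L^N\ge0$ by (6.3). Dividing by $\partial_tF^N_\epsilon(\hat t;\hat x)>0$ gives the second inequality in (6.1). ∎

Suppose now that $f$ is also differentiable, and consider the smooth nonlinear program

$$
\min_{x\in X}\ f(x)\qquad\text{s.t.}\qquad q^N_\epsilon(x)+\Delta\le0. \tag{6.4}
$$

A feasible point $\hat x$ is a KKT point if some $\mu\ge0$ satisfies $\mu(q^N_\epsilon(\hat x)+\Delta)=0$ and

$$
\big(\nabla f(\hat x)+\mu\nabla q^N_\epsilon(\hat x)\big)^T(x-\hat x)\ge0\qquad\text{for all }x\in X.
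$$

**Corollary 6.3.** *On the event of Theorem 6.2, every KKT point $\hat x$ of (6.4) is feasible for (1.1) and satisfies*

$$
f(\hat x)\le\inf\big\{f(x):x\in X,\ \mathbb P(C(x,\xi)\le-3\Delta)\ge1-\alpha\big\}.
$$

*If the set on the right is nonempty, then every stationary point of $q^N_\epsilon$ on $X$ is feasible for (6.4).*

*Proof.* Feasibility for (1.1) follows from the first inequality in (6.1). If $q(x)\le-3\Delta$, then the convexity of $f$, the second inequality and complementarity give

$$
f(x)-f(\hat x)\ge-\mu\nabla q^N_\epsilon(\hat x)^T(x-\hat x)\ge-\mu\big(q(x)+3\Delta\big)\ge0.
$$

If instead $\hat x$ is stationary for $q^N_\epsilon$ on $X$, then $\nabla q^N_\epsilon(\hat x)^T(x-\hat x)\ge0$. Hence $q^N_\epsilon(\hat x)\le q(x)+2\Delta\le-\Delta$. ∎

The last statement rules out points of local infeasibility, the kind of failure that [20] reports for the probability formulation.

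## 7. Summary

Gaussian noise of width $O(B\sqrt{\log(s+1)})$ makes any sum of $s$ independent vectors of diameter $B$ log-concave, in every dimension, and this order is optimal. For the two additive models studied here, smoothing at that width gives a convex problem whose quantile error is the size of one source times a logarithm. This holds for all $\alpha\le1/3$ in the single model and for every $\alpha$ in the joint model. Under Assumption 6.1, local solutions of the sample problem inherit a global guarantee.

The results rely on independence of the sources and on the Gaussian kernel. They do not cover joint constraints with random coefficient matrices, and the sample size in Theorem 6.2 has not been optimized. The best leading constant in (3.1) lies between $1/(4\pi^2)$ and $5$; its value remains open.
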